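# A Modified Newton Method Without Pivoting, with a Dimension-Free Bound on the Number of Nonstationary Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forsgren, Gill and Murray showed that a partial Cholesky factorization with diagonal pivoting yields directions that force the limit points of a linesearch method to be second-order stationary. Their theorem gives no rate, and its constants can be exponential in the dimension.

We show that pivoting can be dropped if a diagonal shift is passed from each iterate to the next. In exact arithmetic, $N+O(\log N)$ factorizations in any fixed order give sufficient directions at the first $N$ points of a bounded sequence. Each nonzero direction of negative curvature attains a prescribed fraction $\gamma<1$ of the least eigenvalue.

We then give a deterministic linesearch method that uses, asymptotically, at most $1+\delta$ factorizations per iteration. We bound the number of iterates *in the entire infinite sequence* that violate the second-order conditions by more than given tolerances. It suffices that the objective be bounded below and have a uniformly continuous Hessian. The bound is independent of the dimension, and the method knows neither the tolerances nor the modulus of continuity. For concave moduli and fixed $\gamma$ and $\delta$, the leading term is optimal among deterministic linesearch methods in high dimension, up to constant factors in the bound and the tolerances.

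**Keywords:** Unconstrained minimization, modified Newton method, negative curvature, Cholesky factorization, worst-case complexity

## 1. Introduction

This paper concerns linesearch methods for minimizing a nonconvex function $f:\mathbb R^n\to\mathbb R$ with continuous second derivatives. Write $g_k$ and $H_k$ for the gradient and Hessian at the iterate $x_k$. A modified Newton method replaces the Newton direction by a descent direction $s_k$ and a direction of negative curvature $d_k$. These are called *sufficient* if they form bounded sequences with

$$g_k^Ts_k\to0\quad\Rightarrow\quad g_k\to0\ \text{ and }\ s_k\to0,\tag{1.1a}$$

$$d_k^TH_kd_k\to0\quad\Rightarrow\quad\min\{\lambda_{\min}(H_k),0\}\to0\ \text{ and }\ d_k\to0.\tag{1.1b}$$

With the linesearch of Moré and Sorensen [MS79], such directions make the gradient zero and the Hessian positive semidefinite at each limit point.

Forsgren, Gill and Murray [FGM93, Theorem 3.1] obtain sufficient directions, for iterates in a compact set, from a diagonally pivoted Cholesky factorization that stops at the first unacceptable pivot. Their pivot order depends on the values in $H_k$, so a sparse ordering cannot be fixed in advance. The curvature along $d_k$ can be as little as a fraction of order $4^{-n}$ of $\lambda_{\min}(H_k)$. Moreover, (1.1) carries no rate. (Other modified factorizations are surveyed by Fang and O'Leary [FO08]; for an approach based on Lanczos tridiagonalization, see [AFG26].)

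Rates are known for other methods. Call $x$ *$(\epsilon,\eta)$-stationary* if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\eta$. For a Lipschitz Hessian, cubic regularization reaches such a point in $O(\epsilon^{-3/2}+\eta^{-3})$ iterations (Nesterov and Polyak [NP06]), and this is optimal [CDHS20, ACD+20]. Grapiglia and Nesterov [GN17] treat Hölder Hessians, and Fang, Marumo and Takeda [FMT26] give a parameter-free version under generalized smoothness. These methods solve a nonlinear subproblem at each step. Birgin and Martínez [BM19] need only one pivoted factorization per iteration, but their constants involve the conditioning of its factors.

Closest to our work are methods that alternate between shifted Newton steps and steps of negative curvature. Those of Royer and Wright [RW18] and He, Huang and Lu [HHL23] take the tolerances as input and use an eigenvalue computation or a randomized substitute. Gratton, Jerad and Toint [GJT23] solve one linear system at most iterations, compute an eigenvalue at the others, and lose a logarithmic factor. Zhou *et al.* [ZXB+25] avoid that loss for first-order stationarity.

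These bounds concern the *first* good iterate, whereas the conclusion of [FGM93] concerns *every* limit point. Its quantitative form is a bound on the total number of iterates that are not $(\epsilon,\eta)$-stationary. For cubic regularization with a Lipschitz Hessian, such a bound is implicit in [NP06].

In Section 3 we first prove (1.1) without pivoting, under the hypotheses of [FGM93]. We then bound the total number of nonstationary iterates of a specific method, under an assumption weaker than compactness of the level set, and give a matching lower bound for concave moduli of continuity. As far as we know, no earlier method has been shown to attain this count for an unknown, arbitrary concave modulus, whatever linear algebra it uses.

Several ingredients are borrowed. Diagonal shifts go back at least to [GQT66], and starting from the previous shift is a familiar practical device [WB06]. Gay [Gay81] and Moré and Sorensen [MS83] extract curvature from a failed factorization. The alternative between a large decrease and a small new gradient is central to [RW18]. Progress is measured by the squared gradient norm divided by the shift in [DMN24]. Our contribution is a rule for updating the shift that controls all the iterates, together with its analysis.

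Norms are Euclidean or spectral, $\log$ is the natural logarithm, and $\log^+t=\max\{\log t,0\}$. Arithmetic is exact. The index $k$ is omitted when only one iteration is involved.

## 2. The shifted partial Cholesky factorization

Apply the $LBL^T$ form of the Cholesky algorithm to a symmetric matrix $C$, with no interchanges, and stop at the first nonpositive pivot. All $n$ pivots are positive exactly when $C$ is positive definite. Otherwise some leading principal submatrix has been factorized as

$$\begin{pmatrix}L_{11}&\\ l^T&1\end{pmatrix}\begin{pmatrix}B_1&\\&b\end{pmatrix}\begin{pmatrix}L_{11}^T&l\\&1\end{pmatrix},\qquad b\le0,$$

and direct multiplication shows that

$$y=\begin{pmatrix}-L_{11}^{-T}l\\1\\0\end{pmatrix}\quad\text{satisfies}\quad y^TCy=b\le0.\tag{2.1}$$

Fix $\gamma\in[\frac12,1)$. The following procedure raises a trial shift $\tau>0$ until the factorization can be completed.

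**Algorithm 2.1.** *The shifted partial Cholesky factorization*

```
function [sigma, j, L, B, y] = shiftchol(H, tau, gamma)
sigma = tau;  j = 0;  y = 0;
while true
   factorize H + sigma*I, stopping at the first nonpositive pivot;
   if all n pivots are positive, return; end
   y = the vector (2.1);
   sigma = sigma/gamma;  j = j + 1;
end
```

There are $j+1$ factorizations, of which $j$ are partial. All use the same elimination order, so one symbolic factorization serves throughout if $H$ is sparse.

**Lemma 2.1.** *Algorithm 2.1 terminates with $\sigma=\gamma^{-j}\tau$ and with $A=H+\sigma I$ positive definite. We have $j\ge1$ if and only if $\lambda_{\min}(H)\le-\tau$, and in that case*

$$-\sigma<\lambda_{\min}(H)\le\frac{y^THy}{y^Ty}\le-\gamma\sigma.$$

**Proof.** An attempt succeeds precisely when its shift exceeds $-\lambda_{\min}(H)$. If $j\ge1$, the last failure has shift $\gamma\sigma$, and (2.1) applies to $C=H+\gamma\sigma I$. ∎

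### 2.1. The descent direction

Let $s$ solve $As=-g$. Since $A$ may be nearly singular, $s$ may be long. Our method tolerates this, but (1.1a) requires a safeguard. Given $c>0$, put $\bar s=0$ if $g=0$, and otherwise

$$\bar s=\theta s-(1-\theta)\frac gc,\qquad\theta=\min\Big\{1,\frac{\|g\|}{c\|s\|}\Big\}.$$

Note that $\bar s=s$ whenever $\lambda_{\min}(A)\ge c$.

**Lemma 2.2.** *If $p=\alpha s$ with $0\le\alpha\le1$, then*

$$g^Tp+\tfrac12p^THp\le-\tfrac12\sigma\|p\|^2\quad\text{and}\quad\|g+Hp\|\le(1-\alpha)\|g\|+\sigma\|p\|.$$

*In addition, $\|\bar s\|\le2\|g\|/c$ and $-g^T\bar s\ge\|g\|^2/\max\{c,\|A\|\}$.*

**Proof.** Substituting $g=-As$ and $H=A-\sigma I$ gives

$$g^Tp+\tfrac12p^THp=-(\alpha-\tfrac12\alpha^2)s^TAs-\tfrac12\sigma\|p\|^2,\qquad g+Hp=(1-\alpha)g-\sigma p.$$

Each of the two terms of $\bar s$ has norm at most $\|g\|/c$. Finally, $-g^T\bar s$ is a convex combination of $g^TA^{-1}g$ and $\|g\|^2/c$. ∎

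### 2.2. The direction of negative curvature

The vector $y$ has good curvature, but $\|Hy\|$ may be large, so a step along $y$ could ruin a small gradient. One step of inverse iteration with the completed factors prevents this. If $j=0$, put $d=0$. If $j\ge1$, define

$$Aw=\frac y{\|y\|},\qquad d=\pm\sqrt\sigma\,\frac w{\|w\|},$$

with the sign chosen so that $g^Td\le0$.

**Lemma 2.3.** *If $j\ge1$, then $d^Td=\sigma$,*

$$\frac{d^THd}{d^Td}\le-\gamma\sigma<\gamma\lambda_{\min}(H)\quad\text{and}\quad\|Hd\|\le\tfrac32\sigma\|d\|.$$

**Proof.** Let $v=y/\|y\|$. Lemma 2.1 gives $v^TAv\le(1-\gamma)\sigma$. By the Cauchy–Schwarz inequality,

$$1\le(v^TAv)(v^TA^{-1}v)\le(1-\gamma)\sigma\|w\|.$$

Hence $u=w/\|w\|$ satisfies $\|Au\|=1/\|w\|\le(1-\gamma)\sigma$. It follows that $u^THu\le\|Au\|-\sigma\le-\gamma\sigma$ and $\|Hu\|\le\|Au\|+\sigma\le\frac32\sigma$. The strict inequality holds because $\lambda_{\min}(H)>-\sigma$. ∎

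### 2.3. The step and the next shift

A trial step $p$ is tested against the conditions

$$f(x_k+p)\le f(x_k)-\tfrac18\sigma_k\|p\|^2,\qquad\|\nabla f(x_k+p)\|\le\kappa\|g_k\|+2\sigma_k\|p\|,\tag{2.2}$$

where $\kappa$ is 0 or 1. The shift is lowered slightly after a full step and doubled after a search.

**Algorithm 2.2.** *The modified Newton method*

Choose $x_0$, $\gamma\in[\frac12,1)$, $\delta\in(0,1]$, $\tau_0>0$ and an initial search length. Put $q=\gamma^\delta$, so that $\frac12\le q<1$. Iteration $k$ ends as soon as one of the following steps defines $x_{k+1}$.

1. *Newton iteration.* This is tried only if $k+1$ is a power of two or iteration $k-1$ was a Newton iteration. Attempt to factorize $H_k$. If it is positive definite and $p=-H_k^{-1}g_k$ satisfies $f(x_k+p)\le f(x_k)$ and $\|\nabla f(x_k+p)\|\le\frac12\|g_k\|$, set
$$x_{k+1}=x_k+p,\qquad j_k=0,\qquad\sigma_k=\tau_k,\qquad\tau_{k+1}=q\sigma_k.$$

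2. *Full iteration.* Apply Algorithm 2.1 to $H_k$ and $\tau_k$, giving $\sigma_k$, $j_k$, $s_k$ and $d_k$. If $j_k=0$ and $p=s_k$ satisfies (2.2) with $\kappa=0$, set
$$x_{k+1}=x_k+s_k,\qquad\tau_{k+1}=q\sigma_k.$$

3. *Search iteration.* If $j_k\ge1$, let $u=d_k/\|d_k\|$ and $t_{\max}=\infty$. Otherwise let $u=s_k/\|s_k\|$ and $t_{\max}=\|s_k\|$. Call $t>0$ *acceptable* if $t<t_{\max}$ and $p=tu$ satisfies (2.2) with $\kappa=1$. Starting from the most recent search length, double or halve until a length $t_k$ is found that is acceptable while $2t_k$ is not. Set
$$x_{k+1}=x_k+t_ku,\qquad\tau_{k+1}=2\sigma_k.$$

If $j_k=0$ and $s_k=0$, step 2 succeeds, so $u$ is well defined. In all three cases,

$$\sigma_k\ge\tau_k\quad\text{and}\quad\lambda_{\min}(H_k)>-\sigma_k.\tag{2.3}$$

The analysis uses the following assumption. Neither $\Delta$ nor $r$ is known to the method.

**Assumption 2.1.** *The function $f$ is twice continuously differentiable, and $f(x_0)-\inf f\le\Delta$ for some $\Delta>0$. There is a nondecreasing function $r:(0,\infty)\to(0,\infty)$ such that, for every $\sigma>0$,*

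$$\|\nabla^2f(z)-\nabla^2f(x)\|\le\tfrac14\sigma\tag{2.4}$$

*whenever $f(x)\le f(x_0)$, $\|z-x\|\le r(\sigma)$, and $\|\nabla f\|\le3\sigma r(\sigma)$ on the segment from $x$ to $z$.*

Such an $r$ exists, even without the restriction on the gradient, if the Hessian is uniformly continuous on the set of points within unit distance of the initial level set. In particular, the assumption holds whenever that level set is compact, as in [FGM93].

We write

$$E(\sigma)=\sigma r(\sigma)^2,\qquad a_k=\frac{\|g_k\|^2}{\sigma_k},\qquad\Delta_k=f(x_k)-f(x_{k+1}).$$

Every step is nonincreasing in $f$, so $\Delta_k\ge0$ and $\sum_k\Delta_k\le\Delta$. Assumption 2.1 is in force for the next three lemmas.

**Lemma 2.4.** *Every search terminates, and every search iteration satisfies*

$$E(\sigma_k)\le\max\{a_k,\,32\Delta_k\}.$$

*If (2.4) holds without the restriction on the gradient, then also $t_k>\frac12r(\sigma_k)$.*

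**Proof.** Consider a search iteration. For $p=tu$ with $0\le t\le t_{\max}$, Lemmas 2.2 and 2.3 and $\gamma\ge\frac12$ give

$$g^Tp+\tfrac12p^THp\le-\tfrac14\sigma t^2,\qquad\|g+Hp\|\le(1-t/t_{\max})\|g\|+\tfrac32\sigma t.$$

Call $t$ *safe* if $\|\nabla^2f(x+t'u)-H\|\le\frac14\sigma$ for $0\le t'\le t$. For safe $t\le t_{\max}$, Taylor's theorem yields

$$f(x+tu)\le f(x)-\tfrac18\sigma t^2,\qquad\|\nabla f(x+tu)\|\le(1-t/t_{\max})\|g\|+\tfrac74\sigma t.\tag{2.5}$$

A finite $t_{\max}$ cannot be safe, since step 2 would then have succeeded. Thus every safe $t>0$ is less than $t_{\max}$ and is acceptable.

Small lengths are safe by continuity, so halving terminates. Acceptable lengths satisfy $\sigma t^2\le8\Delta$, so doubling terminates. Since $2t_k$ is not acceptable, it exceeds every safe length.

Put $r=r(\sigma)$. If $\|g\|>\sigma r$, then $a_k>E(\sigma)$ and the first assertion holds. Suppose that $\|g\|\le\sigma r$. Let $t^*$ be the largest $t\in[0,r]$ such that $\|\nabla f\|\le3\sigma r$ on the segment from $x$ to $x+tu$. By Assumption 2.1, $t^*$ is safe, and (2.5) gives

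$$\|\nabla f(x+t^*u)\|\le\tfrac{11}4\sigma r<3\sigma r.$$

Continuity forces $t^*=r$. Hence $t_k>r/2$, and (2.2) gives $\Delta_k\ge\sigma r^2/32$.

If (2.4) needs no restriction on the gradient, then $r$ is safe whatever the size of $g$. ∎

The next lemma shows that the gradient is seldom large in comparison with the shift. Let $k_0$ be the least nonnegative integer such that

$$(\tfrac34)^{k_0}\|g_0\|^2/\tau_0\le\Delta.\tag{2.6}$$

**Lemma 2.5.** *For all $k$, $a_k\le\|g_0\|^2/\tau_0+64\Delta$. Moreover, $\sum_{k\ge k_0}a_k\le260\Delta$.*

**Proof.** In a Newton iteration, $\sigma_{k+1}\ge\frac12\sigma_k$ and $\|g_{k+1}\|\le\frac12\|g_k\|$, so $a_{k+1}\le\frac12a_k$.

In a full iteration, $\sigma_{k+1}\ge\frac12\sigma_k$, and (2.2) gives $a_{k+1}\le8\sigma_k\|s_k\|^2\le64\Delta_k$.

In a search iteration, $\sigma_{k+1}\ge2\sigma_k$. From (2.2) and the inequality $(\xi+\zeta)^2\le\frac32\xi^2+3\zeta^2$,

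$$a_{k+1}\le\frac{\frac32\|g_k\|^2+12\sigma_k^2t_k^2}{2\sigma_k}\le\tfrac34a_k+48\Delta_k.$$

Thus $a_{k+1}\le\frac34a_k+64\Delta_k$ in every case, and

$$a_k\le(\tfrac34)^ka_0+64\sum_{i<k}(\tfrac34)^{k-1-i}\Delta_i.$$

Since $a_0\le\|g_0\|^2/\tau_0$, the first bound follows. Summing over $k\ge k_0$ and using (2.6) gives at most $4\Delta+256\Delta$. ∎

It remains to show that the shift is seldom large. Define

$$\bar\sigma=2\max\Big\{\tau_0,\ \frac{\|g_0\|^2/\tau_0+64\Delta}{r(\tau_0)^2}\Big\},\qquad\ell=\log\frac1q=\delta\log\frac1\gamma\le\log2.\tag{2.7}$$

**Lemma 2.6.** *All $\tau_k$ and $\sigma_k$ are at most $\bar\sigma$. For every $\sigma>0$, the number of $k\ge k_0$ with $\sigma_k>4\sigma$ is at most*

$$\frac1\ell\Big(\frac{292\Delta}{E(\sigma)}+\log^+\frac{\bar\sigma}\sigma\Big).$$

**Proof.** In a search iteration, Lemmas 2.4 and 2.5 give $E(\sigma_k)\le\|g_0\|^2/\tau_0+64\Delta$. As $r$ is nondecreasing, this implies $\sigma_k\le\bar\sigma/2$, and so $\tau_{k+1}\le\bar\sigma$. In other iterations, $\tau_{k+1}<\sigma_k=\tau_k$. The first assertion follows by induction.

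Put $V_k=\log^+(\tau_k/(2\sigma))$. Let $\iota_k=1$ if $\sigma_k>4\sigma$, and $\iota_k=0$ otherwise. We claim that

$$\ell\,\iota_k+V_{k+1}-V_k\le\frac{a_k+32\Delta_k}{E(\sigma)}.\tag{2.8}$$

In a Newton or full iteration, $\tau_{k+1}=q\tau_k$, so $V_{k+1}\le V_k$. If also $\iota_k=1$, then $\tau_{k+1}>2\sigma$ and $V_{k+1}=V_k-\ell$. In either case the left side of (2.8) is nonpositive.

In a search iteration, $V_{k+1}=\log^+z$ with $z=\sigma_k/\sigma$. If $z\le1$, the left side is again nonpositive. If $z>1$, it is at most $1+\log z\le z$, and Lemma 2.4 gives

$$zE(\sigma)=\sigma_kr(\sigma)^2\le E(\sigma_k)\le a_k+32\Delta_k.$$

This proves (2.8). Now sum over $k\ge k_0$, using Lemma 2.5 and $0\le V_k\le\log^+(\bar\sigma/\sigma)$. ∎

## 3. Theoretical results

We begin with the counterpart of [FGM93, Theorem 3.1]. The sequence is arbitrary and need not come from Algorithm 2.2.

**Theorem 3.1.** *Let $f$ be twice continuously differentiable, and let $\{x_k\}$ lie in a compact set. Fix $\gamma\in[\frac12,1)$, $c>0$ and $\tau_0>0$. Apply Algorithm 2.1 to each $H_k$ with trial shift $\tau_k$, where $\tau_{k+1}=\frac{k+1}{k+2}\sigma_k$. Then $\{\bar s_k\}$ and $\{d_k\}$ are sufficient in the sense of (1.1), and every nonzero $d_k$ satisfies*

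$$d_k^TH_kd_k\le\gamma\lambda_{\min}(H_k)\,d_k^Td_k.$$

*With $\hat\sigma=\max\{\tau_0,\sup_k\|H_k\|/\gamma\}$, the first $N$ points require at most*

$$N+\frac{\log(N\hat\sigma/\tau_0)}{\log(1/\gamma)}$$

*factorizations.*

**Proof.** Lemma 2.1 and induction give $\sigma_k\le\hat\sigma$. Hence $\{d_k\}$ and $\{H_k+\sigma_kI\}$ are bounded. Lemma 2.2 then shows that $\{\bar s_k\}$ is bounded and satisfies (1.1a). The curvature bound is Lemma 2.3. The number of factorizations is $N+\sum_{k<N}j_k$, and its bound follows from

$$N\sigma_{N-1}=\tau_0\,\gamma^{-(j_0+\dots+j_{N-1})}.$$

Suppose that $d_k^TH_kd_k\to0$, and let $\xi>0$. A nonzero $d_k$ satisfies $d_k^TH_kd_k\le-\gamma\sigma_k^2$. Thus there is a $K$ such that each $k>K$ has either $\sigma_k\le\xi$ or $\sigma_k=\frac k{k+1}\sigma_{k-1}$. By induction,

$$\sigma_k\le\max\Big\{\xi,\ \frac{K+1}{k+1}\sigma_K\Big\}\qquad(k\ge K).$$

Hence $\sigma_k\to0$. Since $\|d_k\|^2\le\sigma_k$ and $\lambda_{\min}(H_k)>-\sigma_k$, (1.1b) follows. ∎

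Our main result replaces these limits by an explicit count.

**Theorem 3.2.** *Let Assumption 2.1 hold, let $\{x_k\}$ be generated by Algorithm 2.2, and let $k_0$ and $\bar\sigma$ be given by (2.6) and (2.7).*

*(a) Let $\epsilon,\eta>0$, and take any $\sigma>0$ with $2\sigma r(\sigma)\le\epsilon$ and $4\sigma\le\eta$. The number of $k\ge0$ for which $\|g_k\|>\epsilon$ or $\sigma_k>\eta$ is at most*

$$k_0+\frac1{\delta\log(1/\gamma)}\Big(\frac{500\,\Delta}{\sigma r(\sigma)^2}+\log^+\frac{\bar\sigma}\sigma\Big).\tag{3.1}$$

*All other iterates are $(\epsilon,\eta)$-stationary. In particular, $g_k\to0$ and $\min\{\lambda_{\min}(H_k),0\}\to0$, so every limit point is second-order stationary.*

*(b) The number of factorizations, partial or complete, in the first $N$ iterations is at most*

$$(1+\delta)N+1+\log_2N+\frac{\log(\bar\sigma/\tau_0)}{\log(1/\gamma)}.$$

*(c) If the Hessian is positive definite at some limit point $\bar x$, then $x_k\to\bar x$ and $x_{k+1}=x_k-H_k^{-1}g_k$ for all large $k$.*

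**Proof.** (a) If $\sigma_k\le4\sigma$ and $a_k\le E(\sigma)$, then $\sigma_k\le\eta$ and

$$\|g_k\|^2=\sigma_ka_k\le4\sigma^2r(\sigma)^2\le\epsilon^2.$$

By Lemma 2.5, at most $260\Delta/E(\sigma)$ indices $k\ge k_0$ have $a_k>E(\sigma)$. Adding $k_0$ and the bound of Lemma 2.6 gives (3.1), because $260\ell+292\le500$. The remaining iterates are $(\epsilon,\eta)$-stationary by (2.3). Since $r$ is nondecreasing, an admissible $\sigma$ exists for every pair of tolerances, and the limits follow.

(b) Every iteration satisfies $\tau_{k+1}\ge q\sigma_k=\gamma^{\delta-j_k}\tau_k$. Since $\tau_N\le\bar\sigma$,

$$\sum_{k<N}j_k\le\delta N+\frac{\log(\bar\sigma/\tau_0)}{\log(1/\gamma)}.$$

Iteration $k$ uses $1+j_k$ factorizations, plus one if step 1 is tried and fails. Each such failure ends a run of consecutive trials that began at an index $i$ with $i+1$ a power of two. Different failures end different runs, so there are at most $1+\log_2N$ of them.

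(c) By (a), $\nabla f(\bar x)=0$. Choose $R,\mu>0$ such that $\lambda_{\min}(\nabla^2f(x))\ge\mu$ for $\|x-\bar x\|\le2R$. On this ball, $\|\nabla f(x)\|\ge\mu\|x-\bar x\|$. Choose $K$ with $\|x_K-\bar x\|\le R$ and $\|g_k\|\le\mu R$ for all $k\ge K$.

If $k\ge K$ and $\|x_k-\bar x\|\le R$, then $j_k=0$ and the step has length at most $\|g_k\|/\mu\le R$. Thus $x_{k+1}$ lies in the larger ball, and

$$\|x_{k+1}-\bar x\|\le\|g_{k+1}\|/\mu\le R.$$

Induction and $g_k\to0$ give $x_k\to\bar x$.

The Newton step $p_k$ satisfies $\|p_k\|\le\|g_k\|/\mu\to0$. For large $k$, the Hessian along it therefore differs from $H_k$ by at most $\mu/2$. Then

$$f(x_k+p_k)\le f(x_k)-\tfrac14\mu\|p_k\|^2,\qquad\|\nabla f(x_k+p_k)\|\le\tfrac12\|g_k\|.$$

Every sufficiently late trial of step 1 succeeds, and each success causes another trial. ∎

The test $\|g_k\|\le\epsilon$, $\sigma_k\le\eta$ is computable and may be used for termination. For a Hölder Hessian we can also count the points examined by the linesearch.

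**Corollary 3.3.** *Suppose that $f(x_0)-\inf f\le\Delta$ and $\|\nabla^2f(z)-\nabla^2f(x)\|\le M\|z-x\|^\beta$ for all $x$ and $z$, where $\Delta,M>0$ and $0<\beta\le1$. The number of iterates of Algorithm 2.2 that are not $(\epsilon,\eta)$-stationary is at most*

$$C\Delta\Big(M^{\frac1{1+\beta}}\epsilon^{-\frac{2+\beta}{1+\beta}}+M^{\frac2\beta}\eta^{-\frac{2+\beta}\beta}\Big)+C'\big(1+|\log\epsilon|+|\log\eta|\big),$$

*where $C$ depends only on $\beta$, $\gamma$ and $\delta$, and $C'$ is independent of $\epsilon$ and $\eta$. A bound of the same form holds for all factorizations and all evaluations of $f$, $\nabla f$ and $\nabla^2f$ made until the termination test is first met.*

**Proof.** Take $r(\sigma)=(\sigma/(4M))^{1/\beta}$, and let $\sigma$ be the largest value allowed in Theorem 3.2(a), namely

$$\sigma=\min\big\{(4M)^{\frac1{1+\beta}}(\epsilon/2)^{\frac\beta{1+\beta}},\ \eta/4\big\}.$$

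Then (3.1) has the stated form. It also bounds the first index $N$ that passes the test. The Hessian is evaluated once per iterate, and Theorem 3.2(b) counts the factorizations.

Write $r=r(\sigma)$ and $E=E(\sigma)$. Steps 1 and 2 examine at most two points per iteration. A search that starts from length $t'$ examines at most

$$2+|\log_2(t_k/t')|\le2+|\log_2(t_k/r)|+|\log_2(t'/r)|$$

points. The first $k_0$ iterations, and the length they pass on, do not depend on the tolerances, so they contribute only to the $C'$ term. It remains to bound $\sum|\log(t_k/r)|$ over searches with $k_0\le k<N$.

Lemma 2.4 and (2.2) give

$$\frac12\Big(\frac{\sigma_k}\sigma\Big)^{1/\beta}<\frac{t_k}r\le\Big(\frac{8\Delta_k}E\cdot\frac\sigma{\sigma_k}\Big)^{1/2}.$$

If $k<N$ and $\sigma_k<\sigma$, the test can fail only through $\|g_k\|>\epsilon\ge2\sigma r$, which implies $\sigma/\sigma_k\le a_k/E$. Hence $\log^+(\sigma/\sigma_k)\le a_k/E$ for all $k<N$, and

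$$|\log(t_k/r)|\le1+\frac{4\Delta_k+a_k/\beta}E.$$

By Lemma 2.5, the required sum is at most $N+(4+260/\beta)\Delta/E$. ∎

Theorem 3.2 also covers Hessians that are not uniformly continuous. For example, suppose that $f$ is bounded below and three times continuously differentiable, with $\|\nabla^3f(x)\|\le M_0+M_1\|\nabla f(x)\|$ for some $M_0,M_1>0$. The left side of (2.4) is then at most $(M_0+3M_1\sigma r)r$, so we may take

$$r(\sigma)=\min\{\sigma/(8M_0),\,(24M_1)^{-1/2}\}.$$

With the largest admissible $\sigma$, the leading term of (3.1) is of order

$$\Delta\big(M_0^{1/2}\epsilon^{-3/2}+M_1^{1/2}\epsilon^{-1}+M_0^2\eta^{-3}+M_1\eta^{-1}\big).$$

Finally, we show that the leading term cannot be improved, even with exact linesearches. A *deterministic $m$-dimensional search method* starts from $\mathcal S_0=\{x_0\}=\{0\}$. For $k\ge1$ it selects an affine subspace $\mathcal S_k$ of dimension at most $m$, and then an iterate $x_k\in\mathcal S_k$. The choice of $\mathcal S_k$ may depend on the values of $f$, $\nabla f$ and $\nabla^2f$ at *all* points of $\mathcal S_0,\dots,\mathcal S_{k-1}$. The methods of [MS79] and [FGM93] are of this kind with $m=2$, and so is Algorithm 2.2 with $m=3$.

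**Theorem 3.4.** *There is an absolute constant $c_0>0$ with the following property. Let $\sigma,\Delta>0$, and let $r$ be positive and nondecreasing, with $r(\sigma')/\sigma'\le r(\sigma)/\sigma$ for $0<\sigma'\le\sigma$. Put*

$$T=\Big\lfloor\frac{4\Delta}{\sigma r(\sigma)^2}\Big\rfloor.$$

*Suppose that $n\ge(m+2)T$, and that $\epsilon\le c_0\sigma r(\sigma)$ or $\eta\le c_0\sigma$. Then, for every deterministic $m$-dimensional search method, there is an $f$ satisfying Assumption 2.1 with this $r$ and $\Delta$ for which none of $x_0,\dots,x_{T-1}$ is $(\epsilon,\eta)$-stationary.*

The proof is given in Appendix A. The condition on $r$ holds for $r(\sigma)=\omega^{-1}(\sigma/4)$, where $\omega$ is any continuous, increasing, unbounded and concave modulus with $\omega(0)=0$. In that case the largest $\sigma$ allowed in Theorem 3.2(a) satisfies $2\sigma r(\sigma)=\epsilon$ or $4\sigma=\eta$. Theorem 3.4 then applies with the same $\sigma$ to the tolerances $(c_0\epsilon/4,\,c_0\eta/4)$.

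## 4. Discussion

The gain over [FGM93] is not only in the analysis. Let $n=1$, $x_0=0$, and

$$f(x)=-2\epsilon x+\tfrac16M\max\{x-X,0\}^3,\qquad X=\Delta/(4\epsilon).$$

The second derivative is $M$-Lipschitz, and $f(0)-\inf f\le\Delta$ for small $\epsilon$. While $x_k\le X$, the directions of [FGM93, Theorem 3.1] satisfy $d_k=0$ and $|s_k|\le2\epsilon/c_1$, where $c_1$ is the lower eigenvalue bound imposed there. With steplengths at most one, at least $c_1\Delta/(8\epsilon^2)$ iterates have $|g_k|=2\epsilon$. For Algorithm 2.2, Theorem 3.2 bounds this number by $O(\epsilon^{-3/2})$.

Two things are given up in return. First, the bound on the number of factorizations is cumulative: a single iterate may need several, and making $\delta$ small increases (3.1) in proportion to $1/\delta$. Second, $d_k=0$ when $-\tau_k<\lambda_{\min}(H_k)<0$, whereas the pivoted factorization finds some negative curvature whenever it exists. Our results therefore concern sequences, as does Theorem 3.1 of [FGM93]. They do not improve what one factorization can reveal about an isolated matrix.

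For a general modulus we count iterations and factorizations, but not the trial points within a search. Rounding errors have not been analyzed, and the constants have not been tuned for computation. Better rates are possible when the third derivative is Lipschitz continuous [HZ26], a case to which Theorem 3.4 does not apply.

## 5. Summary

Sufficient descent directions and directions of negative curvature can be computed along a bounded sequence with no pivoting, no randomization and no eigenvalue computation. Under Assumption 2.1, a linesearch method based on the same factorization has only finitely many iterates that miss any given pair of tolerances. Their number has an explicit dimension-free bound, whose leading term is optimal in the sense of Theorem 3.4. Near a limit point with a positive-definite Hessian, the method becomes Newton's method.

## A. Proof of the lower bound

The argument adapts the chain functions and the adaptive choice of basis of Carmon *et al.* [CDHS20]. A chain for the second-order condition was given by Arjevani *et al.* [ACD+20].

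**Lemma A.1.** *There is an absolute constant $C_0$ such that, for each $T\ge1$, there are $C^3$ functions $F_1,F_2:\mathbb R^T\to\mathbb R$ with the following properties, where $F$ denotes either function.*

*(a) $F(0)-\inf F\le C_0T$, and $\|\nabla^2F(z)-\nabla^2F(z')\|\le C_0\min\{1,\|z-z'\|\}$.*

*(b) If $0\le k<T$ and $z_{k+1}=\dots=z_T=0$, then near $z$ the function $F$ depends only on the first $k+1$ coordinates.*

*(c) If $z_T=0$, then $\|\nabla F_1(z)\|\ge\frac12$ and $\lambda_{\min}(\nabla^2F_2(z))\le-\frac12$.*

**Proof.** With the convention $z_0=1$, both functions have the form

$$F(z)=\sum_{i=1}^T\big(\chi(z_i)-\psi(z_{i-1})\phi(z_i)\big).$$

For $F_1$, let $\psi$ be smooth and nondecreasing, equal to 0 on $(-\infty,\frac12]$ and to 1 on $[1,\infty)$. Let $\phi(t)=2+\arctan t$ and $\chi(t)=\int_0^{-t}\psi(v)\,dv$.

For $F_2$, let $\psi(t)=16\max\{|t|-\frac12,0\}^4$ on $[-1,1]$, continued as a $C^3$ function that is at least 1 for $|t|\ge1$ and constant for $|t|\ge2$. Let $\phi(t)=1-\cos t$ and $\chi=0$.

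In both cases $\psi$, $\phi$ and $\chi$ are nonnegative. The functions $\psi$ and $\phi$ and their first three derivatives are bounded, as are $\chi''$ and $\chi'''$. Thus $F(0)\le0$ and $F\ge-T\sup\psi\,\sup\phi$. The Hessian is tridiagonal, and its entries are bounded and Lipschitz with absolute constants. The norm of a tridiagonal matrix is at most three times its largest entry in magnitude, so (a) follows.

Part (b) holds because $\psi$ and $\chi$ vanish on $[-\frac12,\frac12]$.

For (c), let $z_T=0$, and omit terms involving $z_{T+1}$. For $F_1$, take the first $i$ with $z_i<1$. Then $\psi(z_{i-1})=1$, and

$$\partial_iF_1=-\psi(-z_i)-\frac1{1+z_i^2}-\psi'(z_i)\phi(z_{i+1}).$$

All three terms are nonpositive. The first equals $-1$ if $z_i\le-1$, and the second is at most $-\frac12$ otherwise.

For $F_2$, take the first $i$ with $|z_i|<1$. Then $\psi(z_{i-1})\ge1$ and $\psi''(z_i)\ge0$, so

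$$\partial_i^2F_2=-\psi(z_{i-1})\cos z_i-\psi''(z_i)\phi(z_{i+1})\le-\cos1<-\tfrac12.$$

This proves (c). ∎

**Proof of Theorem 3.4.** We may assume that $T\ge1$. Put $c_0=1/(9C_0)$ and $\rho=r(\sigma)$. Take $F=F_1$ if $\epsilon\le c_0\sigma\rho$, and $F=F_2$ otherwise. For a matrix $U$ with orthonormal columns $u_1,\dots,u_T$, define

$$f(x)=\frac{\sigma\rho^2}{4C_0}F(U^Tx/\rho).$$

By Lemma A.1(a), $f(0)-\inf f\le\Delta$ and

$$\|\nabla^2f(z)-\nabla^2f(x)\|\le\tfrac14\sigma\min\{1,\|z-x\|/\rho\}.$$

When $\|z-x\|\le r(\sigma')$, the right side is at most $\sigma'/4$. This is immediate for $\sigma'\ge\sigma$, and follows from the condition on $r$ for $\sigma'<\sigma$. Hence Assumption 2.1 holds for every such $U$.

We choose the columns while running the method. For $k=0,\dots,T-1$, once $\mathcal S_k$ is known, take a unit vector $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to every point of $\mathcal S_0,\dots,\mathcal S_k$. This is possible because these vectors span a space of dimension at most $k+(k+1)(m+1)<n$.

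All of $u_{k+1},\dots,u_T$ will be orthogonal to $\mathcal S_k$. By Lemma A.1(b), the values of $f$ and its derivatives on $\mathcal S_k$ therefore depend only on $u_1,\dots,u_{k+1}$. Thus $\mathcal S_{k+1}$ is determined before $u_{k+2}$ is chosen, and the run agrees with the run on the final function $f$.

For $k<T$ we have $u_T^Tx_k=0$. Lemma A.1(c) now gives $\|g_k\|\ge\sigma\rho/(8C_0)>\epsilon$ if $F=F_1$, and $\lambda_{\min}(H_k)\le-\sigma/(8C_0)<-\eta$ if $F=F_2$. ∎
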